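# Global Optimality and Switching Structure in the Goddard Problem with Bounded Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract** The Goddard problem of maximizing the altitude of a vertically ascending rocket is studied with bounded thrust, free final time, and altitude-dependent drag and gravity. Gravity is assumed nonincreasing and log-convex. The drag per unit speed is assumed convex and nondecreasing in the speed, and to decay with altitude fast enough relative to gravity. Full thrust must exceed the initial weight plus drag, and the ideal attainable speed must lie below the escape speed. We prove that the problem then has exactly one normal Pontryagin extremal, and that this extremal is globally optimal. No switching structure is presupposed, and the singular thrust may saturate. For quadratic drag in an exponential atmosphere, with uniform gravity or inverse-square gravity of a planet whose radius is at least 200 scale heights, an optimal launch from rest has at most five arcs: full, singular, full, singular, coast. Five arcs occur on an open set of data.

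**Keywords** Goddard problem · Singular control · Global optimality · Switching structure · Monotone systems

## 1 Introduction

Controls with bang and singular arcs are often computed by fixing a sequence of arcs and optimizing the switching times. Vossen [1] developed second-order conditions for this induced optimization problem and verified them for the Goddard problem in the version of Maurer [2]. His test gives local optimality among controls with the chosen structure. Sufficient conditions such as those of Aronna et al. [3] and Poggiolini/Stefani [4] admit more general competitors, but are also local. None of these tests decides whether a distant control with another structure is better.

We settle this question for the Goddard problem [5]. Its singular arc goes back to Hamel [6] and Tsien/Evans [7]. Sufficiency was investigated by Garfinkel [8] and, with impulsive thrust admitted, by Ewing/Haseltine [9]. For bounded thrust, Munick [10] and Lee/Markus [11] obtained the program full–singular–coast under additional hypotheses. Tsiotras/Kelley [12] found more complicated programs for a drag law with a transonic rise, and Bonnans et al. [13] studied nonvertical flight. Dmitruk/Samylovskiy [14] classified the extremals of a simplified model in which the mass does not enter the acceleration. They remark that, for the original problem, even qualitative properties are usually obtained numerically.

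The main difficulty is the thrust bound. If the singular thrust is going to exceed it, the rocket must leave the singular arc in advance; see Bayen/Cots [15] for this effect in planar problems. The exit time is then determined by a nonlocal condition in a nonconvex problem. We prove two results which cover this situation and which, to our knowledge, are new.

- Under Assumptions 2.1–2.3 on gravity, drag and the initial state, the normal maximum principle is necessary and sufficient for global optimality, and it has exactly one solution (Theorem 4.1).
- For quadratic drag in an exponential atmosphere, with uniform gravity or inverse-square gravity and a radius of at least 200 scale heights, an optimal launch from rest has at most five arcs (Theorem 5.1). The bound is attained (Theorem 5.2), so a second singular arc can be optimal without any transonic effect.

The proof of the first result compares two extremals with the same final altitude at equal values of the mass. After a suitable normalization of the switching function, their equations preserve an order in backward time. The comparison technique comes from the theory of cooperative systems [16]. A uniqueness theorem in a similar spirit is known for train control, where the mass is constant [17].

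Section 2 states the problem and the necessary conditions. Section 3 proves the comparison principle, and Section 4 derives global optimality. The switching structure is determined in Section 5. Section 6 treats the example of [1, 2].

## 2 Statement of the Problem and Necessary Optimality Conditions

The state $x=(h,v,m)$ consists of altitude, velocity and mass. The control $u$ is the measurable fuel flow. For constants $c,\bar u>0$ and $m_0>m_f>0$, and with free final time $t_f$, we consider

$$\max\ h(t_f), \tag{1}$$

$$\dot h=v,\qquad \dot v=\frac{cu-D(h,v)}{m}-g(h),\qquad \dot m=-u, \tag{2}$$

$$x(0)=(h_0,v_0,m_0),\qquad m(t_f)=m_f,\qquad v\ge0,\qquad 0\le u\le\bar u. \tag{3}$$

Let $J=(h_-,\infty)$ contain $h_0$. Subscripts $h,v,m,s$ on functions of these variables denote partial derivatives.

**Assumption 2.1** The function $g\in C^2(J)$ is positive, and $\theta:=-g'/g$ satisfies $\theta\ge0$ and $\theta'\le0$.

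**Assumption 2.2** The drag is $D=vK(h,v)$, where $K$ is $C^1$ on $J\times[0,\infty)$ and $K(h,0)=0$. For $v>0$, $K$ is $C^2$ and

$$K_v\ge0,\qquad K_{vv}\ge0,\qquad K_{hv}+\theta K_v\le0,\qquad K_h+\theta(K+vK_v)\le0 .$$

Put $\Gamma(h):=\int_{h_0}^h g$. Let $\Omega$ be the set of states with $h\ge h_0$, $v\ge0$, $m_f\le m\le m_0$ and

$$D+mg<c\bar u,\qquad \sqrt{v^2+2\Gamma(h)}+c\ln(m/m_f)<\sqrt{2\Gamma(\infty)}. \tag{4}$$

**Assumption 2.3** The initial state belongs to $\Omega$.

*Remark 2.1* Assumption 2.1 holds for uniform and inverse-square gravity. Assumption 2.2 holds for $D=\rho(h)v^n$ with $n\ge2$, if $\rho\ge0$ is $C^2$ and $\rho/g^n$ is nonincreasing. It also holds for sums of such terms. For a launch from rest, Assumption 2.3 says that full thrust exceeds the initial weight and that $c\ln(m_0/m_f)$ is below the escape speed.

We shall also consider the problem with other initial states in $\Omega$. Write

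$$k:=K/m,\qquad d:=D/m+g=vk+g,\qquad a_+:=\max\{a,0\}.$$

The deceleration $d$ is nondecreasing in $v$ and nonincreasing in $h$. We use the maximum convention, so our adjoints have the opposite sign to those in [1]. The Hamiltonian is $H_0+u\sigma$, where

$$H_0:=\lambda_hv-\lambda_vd,\qquad \sigma:=c\lambda_v/m-\lambda_m .$$

**Definition 2.1** An admissible trajectory is an *extremal* if there are absolutely continuous functions $\lambda_h,\lambda_v,\lambda_m$ such that

$$\dot\lambda_h=\lambda_vd_h,\qquad \dot\lambda_v=-\lambda_h+\lambda_vd_v,\qquad \dot\lambda_m=\lambda_v\frac{cu-D}{m^2},\qquad (\lambda_h,\lambda_v)(t_f)=(1,0), \tag{5}$$

$$u\sigma=\bar u\sigma_+\ \text{ a.e.},\qquad H_0+\bar u\sigma_+\equiv0. \tag{6}$$

Let $V(x)$ be the optimal value for the initial state $x\in\Omega$.

**Proposition 2.1** *Consider initial states in $\Omega$, with $m>m_f$ in* (a) *and* (b).

(a) *Every extremal stays in $\Omega$. It satisfies $\lambda_h\ge1$ and $\lambda_v>0$ on $[0,t_f)$, $v>0$ on $(0,t_f)$, $v(t_f)=0$ and $\sigma(t_f)<0$. If $v(0)=0$, then $\sigma(0)>0$.*

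(b) *An optimal trajectory exists, and every optimal trajectory is an extremal.*

(c) *The function $V$ is locally Lipschitz on $\Omega$, nondecreasing in $h$, strictly increasing in $v$, and nonincreasing along admissible trajectories.*

*Proof* We introduce an auxiliary problem without a state constraint. Drop $v\ge0$, set $D=0$ for $v<0$, and require only $m(t_f)\ge m_f$. In $D$ and $g$, replace $h$ by a nondecreasing $C^1$ function of $h$ which equals $h$ for $h\ge h_0$. Choose its infimum so close to $h_0$ that $m_0g<c\bar u$ everywhere. The resulting system is $C^1$ and has $d_h\le0$.

Along its trajectories, $W:=v_+^2+2\Gamma(\max\{h,h_0\})$ satisfies $\dot W\le2\sqrt W\,cu/m$. Hence $\sqrt W+c\ln m$ is nonincreasing. By (4), the altitude is bounded above, so $g$ has a positive lower bound and $v$ is negative after a fixed time. These bounds are locally uniform in the initial state.

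Filippov's theorem [18] therefore gives a maximizer. The auxiliary value is locally Lipschitz, since a control can be applied from a nearby state and cut off when the fuel runs out. By concatenation, this value is nonincreasing along trajectories.

For any control, the first two equations in (5) form a cooperative linear system in backward time. Thus $\lambda_h\ge1$ and $\lambda_v>0$ before $t_f$. These functions are the derivatives of $h(t_f)$ with respect to $h$ and $v$ for fixed control. This gives the monotonicity statements in (c) for the auxiliary value.

Now let $m>m_f$ initially. A maximizer has $t_f>0$ and satisfies the maximum principle [18] with

$$\lambda_h(t_f)\ge0,\qquad \lambda_v(t_f)=0,\qquad \lambda_m(t_f)\ge0,\qquad \lambda_m(t_f)\,(m(t_f)-m_f)=0 .$$

If $\lambda_h(t_f)=0$, then $\sigma$ is a negative constant. No fuel is burnt, which contradicts the last condition. Hence (5) and (6) hold, and they give $v(t_f)=0$ and $\sigma(t_f)\le0$. For an extremal, the same two facts follow from (6) and $v(t_f)\ge0$.

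The next argument applies in both cases. If $v(t)=0$ with $t<t_f$, then $\bar u\sigma_+=\lambda_vg>0$. Thrust is therefore full near $t$, and $\dot v>0$ there. Consequently $v>0$ on $(0,t_f)$. Moreover,

$$\dot\sigma=\frac cm\Big(-\lambda_h+\lambda_v\big(d_v+vk/c\big)\Big), \tag{7}$$

so $\sigma$ is $C^1$ and $\dot\sigma(t_f)<0$. If $\sigma(t_f)=0$, thrust would be full just before $t_f$, which would force $v<0$ there. Thus $\sigma(t_f)<0$.

For an auxiliary maximizer, this gives $m(t_f)=m_f$. It is therefore admissible for the original problem, and the two values agree. This proves (b) and (c).

It remains to check that admissible trajectories stay in $\Omega$. The second inequality in (4) is preserved by the monotonicity of $\sqrt W+c\ln m$. For $N:=c\bar u-D-mg$ we have $\dot v\le N/m$, and hence $\dot N\ge-D_v\dot v\ge-D_vN/m$. So $N$ stays positive. □

For $v>0$, define

$$\Delta(h,v,m):=\frac{k_v+k/c}{g}-\frac1{v^2}.$$

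The set $\Delta=0$ is the classical singular surface. Assumption 2.2 gives $\Delta_v>0$, $\Delta_h\le0$ and $\Delta_m\le0$. Therefore $\Delta$ strictly decreases on coast arcs, where $u=0$. Furthermore, $\dot\Delta=0$ holds exactly for the feedback control

$$u^{\rm sing}(x):=\frac{\Delta_vd-\Delta_hv}{c\Delta_v/m-\Delta_m}>0 .$$

For every solution of (2) and (5) with $v>0$, formula (7) and direct differentiation yield

$$\dot\sigma=\frac cm\Big(-\frac{H_0}v+\lambda_vvg\,\Delta\Big),\qquad \dot H_0=-u\dot\sigma . \tag{8}$$

**Proposition 2.2** *For every extremal there are times $0\le t_a<t_b<t_f$ such that $\sigma\ge0$ on $[t_a,t_b]$ and $\sigma<0$ elsewhere. Almost everywhere on $\{\sigma=0\}$ we have $\Delta=0$ and $u=u^{\rm sing}(x)$. On $[t_a,t_b]$, the control has a positive essential lower bound.*

*Proof* Suppose a component of $\{\sigma<0\}$ begins at a zero of $\sigma$. At that zero $H_0=0$ and $\dot\sigma\le0$, so $\Delta\le0$ by (8). On the component, $H_0=0$ and $\Delta$ decreases. Hence $\sigma$ decreases, and the component extends to $t_f$. Since fuel is burnt, the first assertion follows.

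The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to $\sigma$ and then to $\Delta$ proves the second assertion. On the compact set $\{\sigma=0\}$ we have $v>0$, and $u^{\rm sing}$ is continuous and positive. This proves the third. □

We call $[t_a,t_b]$ the *powered phase*. It is not assumed to consist of finitely many arcs.

## 3 Comparison of Extremals

### 3.1 Transformation to the Mass as Independent Variable

On the powered phase, where $v>0$, define

$$\tau:=\frac1u-\frac1{\bar u},\qquad \zeta:=\frac{\bar u\sigma}{\lambda_vvg}.$$

Both functions are nonnegative, $\tau$ is bounded, and $\tau\zeta=0$ almost everywhere. With $\pi:=\lambda_h/\lambda_v>0$, condition (6) reads $g\zeta=d/v-\pi$. Together with (4), this gives

$$0\le g\zeta v<\frac{c\bar u}m,\qquad \zeta\le\frac kg+\frac1v . \tag{9}$$

By (5), $\dot\pi=d_h+\pi^2-\pi d_v$. Differentiating $g\zeta=d/v-\pi$, we obtain

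$$\frac{\mathrm d}{\mathrm dt}(g\zeta)=\frac{cu}m\,g\Delta+g\zeta\Big(\frac{2d}v-g\zeta-d_v\Big).$$

By Proposition 2.2, the mass is a bi-Lipschitz parameter on the powered phase. Increasing $m$ means going backward in time. In this section, primes on $h,v,\zeta$ and on quantities formed from them denote $\mathrm d/\mathrm dm$. Using $\tau\zeta=0$, we find

$$h'=-\Big(\frac1{\bar u}+\tau\Big)v,\qquad v'=-\frac cm+\Big(\frac1{\bar u}+\tau\Big)d,\qquad \zeta'=-\frac{F(h,v,\zeta,m)}{\bar u}, \tag{10}$$

where

$$F:=\frac{c\bar u}m\Delta+\zeta\Big(k-vk_v+\frac{2g}v-g\zeta+\theta v\Big).$$

The control does not occur in the equation for $\zeta$, so $\zeta$ is a $C^1$ function of $m$.

**Lemma 3.1** *At points satisfying* (9), *we have $F_v>0$ and $F_h\le0$. If two extremals satisfy $h_1>h_2$, $0<v_1<v_2$ and $\zeta_1=\zeta_2$ at the same mass, then $\zeta_1'>\zeta_2'$ there.*

*Proof* Put $Z:=c\bar u/m-g\zeta v$. Differentiation gives

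$$F_v=Z\Big(\frac{k_{vv}}g+\frac2{v^3}\Big)+\frac{\bar uk_v}{mg}+\theta\zeta,$$

$$F_h=Z\,\frac{k_{hv}+\theta k_v}g+\frac{\bar u(k_h+\theta k)}{mg}+\zeta\Big(k_h+\theta vk_v+\theta\Big(g\zeta-\frac{2g}v\Big)+\theta'(h)v\Big).$$

The first condition in (9) gives $Z>0$, and hence $F_v>0$. Under the second condition, the last bracket in $F_h$ is at most $k_h+\theta(k+vk_v)\le0$. The other two terms are nonpositive by Assumption 2.2.

For the second assertion, keep $m$ and $\zeta$ fixed. Move from $(h_1,v_1)$ to $(h_2,v_1)$, and then to $(h_2,v_2)$. The first condition in (9) holds on both segments, because $gv\le g(h_2)v_2$. The second holds on the first segment, because $k/g$ is nonincreasing in $h$. Therefore $F(h_1,v_1)\le F(h_2,v_1)<F(h_2,v_2)$. □

### 3.2 Ordering of Extremals with the Same Final Altitude

Consider two extremals starting in $\Omega$ with the same mass $\bar m>m_f$. Their powered phases solve (10) on $[m_f,\bar m]$, with $v_i>0$ for $m<\bar m$. We write $\delta h=h_1-h_2$, and similarly for other quantities.

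**Lemma 3.2** *Suppose that $\delta h>0$, $\delta v<0$ and $\delta\zeta\ge0$ at some $m_1<\bar m$. Then $\delta h>0$ and $\delta v<0$ on $[m_1,\bar m]$. Moreover, $\delta\zeta>0$ on $(m_1,\bar m)$, and also at $\bar m$ if $v_1(\bar m)>0$.*

*Proof* As long as $\delta h>0>\delta v$ and $v_1>0$, Lemma 3.1 shows that $\delta\zeta$ has positive derivative at each of its zeros. Hence $\delta\zeta>0$ after $m_1$. This implies $\zeta_1>0$ and $\tau_1=0$. By (10),

$$\delta h'=-\frac{\delta v}{\bar u}+\tau_2v_2>0,\qquad \delta v'=\frac{d_1-d_2}{\bar u}-\tau_2d_2\le0 .$$

The inequalities $\delta h>0>\delta v$ therefore persist up to $\bar m$. □

Solutions of (10) can branch on the singular surface, so we must also examine how two extremals separate.

**Lemma 3.3** *Suppose that the triples $(h_i,v_i,\zeta_i)$ agree at $m_1<\bar m$, but not identically on any right neighborhood of $m_1$. Then, after possibly interchanging the indices, $\delta h>0$, $\delta v<0$ and $\delta\zeta>0$ immediately to the right of $m_1$.*

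*Proof* We work on $[m_1,m_1+\ell]$ with small $\ell$. Constants $C$ do not depend on $\ell$. Put

$$y:=\delta h,\qquad \eta:=\delta v+\frac{d_2}{v_2}y,\qquad Y(m):=\int_{m_1}^m|y| .$$

Since the $\tau_i$ are bounded, (10) gives

$$y'=-v_2\,\delta\tau+O(|y|+|\eta|),\qquad \delta v'=d_2\,\delta\tau+O(|y|+|\eta|). \tag{11}$$

The terms containing $\delta\tau$ cancel in $\eta'$. Gronwall's inequality yields $|\eta|\le CY$.

At the common initial point, $F_vd/v-F_h>0$ by Lemma 3.1. The mean value theorem therefore gives

$$\delta\zeta'=e(m)\,y+O(|\eta|+|\delta\zeta|),\qquad 0<e_0\le e(m)\le C .$$

It follows that $|\delta\zeta|\le CY$. In particular, $y$ does not vanish identically on any right neighborhood of $m_1$.

Complementarity gives $-\delta\tau\,\delta\zeta=\tau_1\zeta_2+\tau_2\zeta_1\ge0$. Hence

$$(y\,\delta\zeta)'\ge e_0y^2-C(|y|Y+Y^2).$$

Integrating and using $Y^2\le\ell\int_{m_1}^my^2$, we obtain, for small $\ell$,

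$$y(m)\,\delta\zeta(m)\ge\frac{e_0}2\int_{m_1}^my^2>0\qquad(m>m_1).$$

Thus $y$ and $\delta\zeta$ have the same constant sign. The estimates hold for either labeling, so we may assume that this sign is positive.

Then $\tau_1=0$, and (11) gives $y'\ge-C(y+Y)$. For small $\ell$, this implies $y(m)\ge\frac12\max_{[m_1,m]}y$. Consequently $|\eta|\le C\ell y$, and $\delta v=\eta-(d_2/v_2)y<0$. □

**Proposition 3.1** *Two extremals starting in $\Omega$ with the same initial altitude, the same initial mass and the same final altitude coincide. In particular, their initial velocities are equal.*

*Proof* Both final coast arcs end at the same state $(h(t_f),0,m_f)$. The two burnout points therefore lie on one coast trajectory, and $\zeta_1=\zeta_2=0$ there. If these points differ, Lemma 3.2 applies at $m_f$ after relabeling. If they agree but the powered phases separate, Lemma 3.3 allows us to apply Lemma 3.2.

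So, unless the powered phases coincide, we may assume that $h_1(\bar m)>h_2(\bar m)$. Since the initial altitudes are equal, the first extremal has an initial coast arc of positive length. At its end, $v_1(\bar m)>0$ and $\zeta_1(\bar m)=0$. But Lemma 3.2 gives $\zeta_1(\bar m)>\zeta_2(\bar m)\ge0$, a contradiction.

The powered phases thus coincide, and so do their controls by (10). Both initial states lie at the same altitude on the coast trajectory through the common ignition point. Hence they are equal. □

## 4 Main Result

**Theorem 4.1** *Under Assumptions* 2.1–2.3, *problem* (1)–(3) *has exactly one extremal. It is the unique globally optimal trajectory among all admissible measurable controls.*

*Proof* Let $x(\cdot)$ be an extremal with final altitude $h_f$. The function $t\mapsto V(x(t))$ is continuous and nonincreasing, and it equals $h_f$ on $[t_b,t_f]$. Let $t_*\le t_b$ be the first time at which it equals $h_f$.

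Suppose that $t_*>0$, so that $v(t_*)>0$. Fix a small $\epsilon>0$. By Proposition 2.1(c), for $t<t_*$ close to $t_*$,

$$V\big(x(t)-(0,\epsilon,0)\big)<h_f<V(x(t)).$$

Hence $V(\tilde x)=h_f$ for some $\tilde x=x(t)-(0,\tilde\epsilon,0)\in\Omega$ with $0<\tilde\epsilon<\epsilon$. Its mass exceeds $m_f$, because $t<t_b$.

By Proposition 2.1(b), there is an extremal from $\tilde x$ with final altitude $h_f$. The restriction of $x(\cdot)$ to $[t,t_f]$ is also an extremal. The two have the same initial altitude, initial mass and final altitude, but different initial velocities. This contradicts Proposition 3.1.

Therefore $t_*=0$, and every extremal is globally optimal. All extremals from the given initial state then have the same final altitude, and Proposition 3.1 gives uniqueness. Existence and necessity were shown in Proposition 2.1(b). □

Suppose that $v_0=0$ or that $\Delta<0$ initially. The *three-arc program* uses full thrust until $\Delta=0$, then $u^{\rm sing}$ until $m=m_f$, and then coasts until $v=0$. The singular arc is omitted if the fuel runs out first.

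**Corollary 4.1** *Under Assumptions* 2.1–2.3, *the three-arc program is globally optimal if and only if $u^{\rm sing}\le\bar u$ along its singular arc.*

*Proof* The condition is needed for admissibility. Conversely, solve (5) and choose the free additive constant in $\lambda_m$ so that $\sigma=0$ at burnout. By (8), $H_0=0$ and $\sigma<0$ after burnout, and $H_0=\sigma=0$ on the singular arc.

On the first arc, (8) gives $H_0=-\bar u\sigma$ and $\dot\sigma<c\bar u\sigma/(mv)$. Since $\sigma$ vanishes at the end of this arc, it is positive before. The program is thus an extremal, and Theorem 4.1 applies. □

*Remark 4.1* The value does not increase if descents above the altitude $h_0$ are allowed, with any continuous drag law for $v<0$. Indeed, $V(h,0,m)$ is nondecreasing in $h$. It is also nondecreasing in $m$, since surplus fuel can be burnt by hovering. The Lipschitz function $t\mapsto V(h,v_+,m)$ therefore has nonpositive derivative almost everywhere on $\{v\le0\}$. On $\{v>0\}$, the same follows from Proposition 2.1(c).

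## 5 Switching Structure for Quadratic Drag

In this section, Assumption 2.3 remains in force, $h_0=0$, and

$$D=\alpha v^2e^{-\beta h},\qquad g=\frac{g_0}{(1+h/R)^2},\qquad \alpha,\beta,g_0>0,\qquad 200\le\beta R\le\infty . \tag{12}$$

The case $R=\infty$ is uniform gravity. Assumptions 2.1 and 2.2 hold by Remark 2.1.

### 5.1 The Singular Thrust

We use the abbreviations

$$s=\frac vc,\qquad w=1+s,\qquad Q=s^2+4s+2,\qquad \kappa=\frac{Dw}{mg},$$

$$B=c(\beta-\theta),\qquad \gamma=\frac g{cB},\qquad \varepsilon=\frac\theta{\beta-\theta}\le\frac1{99}.$$

Then $v^2\Delta=\kappa-1$. We parametrize the singular surface $\kappa=1$ by $(s,h)$ and write $\Psi(s,h)$ for $u^{\rm sing}$ on it. Differentiating $\ln\kappa$ along (2) shows that, on this surface,

$$\dot\kappa=\frac Q{swm}(u-\Psi),\qquad \Psi=mB(a_1+\gamma a_2), \tag{13}$$

$$a_1=\frac{s^2w}Q,\qquad a_2=\frac{(2+s)(2+3s)}{wQ}.$$

Along a singular arc,

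$$\dot s=b:=\frac{Bs}Q\big(sw-\gamma(2+s)\big). \tag{14}$$

With $a:=B(a_1+\gamma a_2)$, we have $\dot\Psi=m(a_sb+a_hv-a^2)$ on such an arc. We insert $\theta'=-\theta^2/2$ and

$$\frac{\mathrm da_1}{\mathrm ds}=\frac{s(s^3+8s^2+10s+4)}{Q^2},\qquad \frac{\mathrm da_2}{\mathrm ds}=-\frac{3s^4+16s^3+34s^2+28s+8}{w^2Q^2}.$$

Collecting powers of $\gamma$ and $\varepsilon$ gives

$$\dot\Psi=mB^2\Big(\frac{sw}Q\Big)^3\Phi,\qquad \Phi=A_0-\gamma A_1-\gamma^2A_2-\varepsilon\gamma A_3+\varepsilon^2A_4 . \tag{15}$$

Here, with $\omega:=6w^{-2}-w^{-4}$,

$$A_0=8-w^2-\frac4w+\frac1{w^2},\qquad A_1=\frac{32}s+7+\omega,\qquad A_2=\frac{32}{s^3}+\frac{6+2\omega}{s^2},$$

$$A_3=\frac{(2+s)(2+3s)Q^2}{s^2w^4},\qquad A_4=\frac{Q^2}{2w^2}.$$

Eliminating $m$ by $\kappa=1$, we also obtain

$$\Psi=\alpha c\,e^{-\beta h}\Big(\frac{s^4w^2}{\gamma Q}+\frac{s^2(2+s)(2+3s)}Q\Big). \tag{16}$$

**Lemma 5.1** *For $h\ge0$ we have $\Psi_s>0$ and $\Psi_h<0$. The saturation curve $\Psi=\bar u$ is the graph of an increasing function $h^*(s)$, $s\ge s_0$, with $h^*(s_0)=0$. The set*

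$$I:=\{s\ge s_0:\ \Phi(s,h^*(s))>0\}$$

*is an interval or empty, and $\gamma(h^*(s))<s/6$ on $I$.*

*Proof* *Step 1: The curve.* Put $\xi=\ln s$ and $y=\beta h$. In this proof, primes denote $\mathrm d/\mathrm d\xi$. For finite $R$,

$$\frac{\mathrm d\ln\varepsilon}{\mathrm dy}=-\frac\varepsilon2,\qquad \frac{\mathrm d\ln\gamma}{\mathrm dy}=-\eta,\qquad \eta:=\frac\theta\beta\Big(1+\frac\varepsilon2\Big),$$

with $0\le\eta\le\varepsilon$ and $-\varepsilon^2\le\mathrm d\eta/\mathrm dy\le0$. For $R=\infty$, $\gamma$ is constant and all terms involving $\varepsilon$ are absent.

Let $L(\xi,y)$ be the logarithm of the bracket in (16). Note that $Q=(s+2+\sqrt2)(s+2-\sqrt2)$. For $r>0$, the first $\xi$-derivative of $\ln(s+r)$ lies in $(0,1)$ and the second in $(0,1/4]$. Hence the logarithms of the two summands in (16) have first $\xi$-derivatives in $(0,6)$ which differ by at most $4$. Their second derivatives have modulus at most $1/2$. It follows that

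$$0<L_\xi<6,\quad |L_{\xi\xi}|\le\tfrac92,\quad 0\le L_y\le\varepsilon,\quad |L_{\xi y}|\le\varepsilon,\quad |L_{yy}|\le\varepsilon^2 .$$

This gives the signs of $\Psi_s$ and $\Psi_h$. The graph property follows, since $\Psi(\cdot,0)$ has range $(0,\infty)$ and $\Psi\to0$ as $h\to\infty$.

On the curve, $y=L+\text{const}$. Implicit differentiation gives $0<y'<6.1$ and $|y''|<5$. Therefore, along the curve,

$$(\ln\gamma)'\le0,\quad (\ln\gamma)''\ge-5\varepsilon,\quad -3.1\,\varepsilon\le(\ln\varepsilon)'\le0,\quad |(\ln\varepsilon)''|\le3\varepsilon. \tag{17}$$

*Step 2: The negative terms.* On $(0,2]$, the functions $A_1,A_2,A_3$ are positive and decreasing, and they satisfy $s^2A_{ss}\ge A/4$. To check this, note that $\omega$ is positive, decreasing, convex and at most $5$.

- For $A_1$, we have $s^2(A_1)_{ss}\ge64/s$ and $A_1\le56/s$.
- The function $A_2$ is $s^{-2}$ times a positive, decreasing, convex function, so $s^2(A_2)_{ss}\ge6A_2$.
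- For $A_3$, put $q=(\ln A_3)'$. Since $Q/w^2$ decreases, $q\le-2+\frac12+\frac34=-\frac34$. Also $q'\ge-1$. Thus $s^2(A_3)_{ss}/A_3=q^2-q+q'\ge5/16$.

For a positive factor $\mu=e^\nu$,

$$s^2(\mu A)_{ss}=\mu\big(s^2A_{ss}+2\nu'sA_s+(\nu'^2-\nu'+\nu'')A\big). \tag{18}$$

For $\mu=\gamma,\gamma^2,\varepsilon\gamma$, (17) gives $\nu'\le0$ and $\nu''\ge-10/99>-1/8$. Each of the terms $X=\gamma A_1,\ \gamma^2A_2,\ \varepsilon\gamma A_3$ therefore satisfies $s^2X_{ss}\ge X/8$ along the curve for $s\le2$.

*Step 3: The remaining terms.* We have $(A_0)_{ss}\le-2$ and $A_0\ge4-2s-s^2$. Hence $s^2(A_0)_{ss}-A_0/8\le-0.49$. On $(0,2]$, the function $A_4$ is increasing, $A_4<11$ and $(A_4)_{ss}\le1$. By (17) and (18), $s^2(\varepsilon^2A_4)_{ss}\le6\varepsilon^2<0.001$. Adding these estimates gives

$$s^2\,\frac{\mathrm d^2}{\mathrm ds^2}\Phi(s,h^*(s))<\frac18\,\Phi(s,h^*(s))\qquad(s\le2).$$

So $\Phi$ has no nonpositive interior local minimum along this part of the curve. For $s\ge2$, we have $\Phi\le-w^2/9+2\varepsilon^2w^2<0$. Thus $I$ is an interval or empty.

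Finally, $A_0$ decreases from $A_0(0)=4$. On $I$ we therefore have $32\gamma/s<A_0+\varepsilon^2A_4<5$, which gives $\gamma<s/6$. □

### 5.2 The Number of Arcs

An *upper excursion* is a nondegenerate time interval $[t',t'']$ of full thrust with $\kappa=1$ at both ends and $\kappa>1$ inside. A *lower excursion* is defined in the same way with $\kappa<1$ inside. By (4), $\dot s>0$ under full thrust.

**Lemma 5.2** *During an upper excursion, $s$ takes a value in $I$. During a lower excursion, $s$ takes a value outside $I$.*

*Proof* Let $M(s)$ be the mass at the point $(s,h^*(s))$ of the singular surface. For $s\ge s_0$, put

$$E:=\ln\frac m{M(s)},\qquad p(s):=-\frac{M_s(s)}{M(s)}.$$

On the surface, both $m$ and $\Psi$ have negative $h$-derivative at fixed $s$. Hence $E$ and $\Psi-\bar u$ have the same sign there. Along the saturation curve, their differentials on the surface are positively proportional. The rate of change of $E$ along the singular arc through $(s,h^*(s))$ is

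$$\chi(s):=-\frac{\bar u}{M(s)}+p(s)\,b(s,h^*(s)).$$

By (15), $\chi$ is positive exactly on $I$.

For $(s,m)$ near the curve $m=M(s)$, let $n(s,m)$ be the value of $\dot s$ under full thrust at the surface point with these values of $s$ and $m$. This function is smooth, and $n(s,M(s))=b(s,h^*(s))$. Both $\kappa$ and $d$ strictly decrease with $h$. Therefore, on a full-thrust arc near a zero of $E$,

$$\dot E=-\frac{\bar u}m+p(s)\dot s,\qquad \operatorname{sign}\big(\dot s-n(s,m)\big)=\operatorname{sign}(1-\kappa). \tag{19}$$

Consider an upper excursion. By (13), $\Psi\le\bar u$ at $t'$ and $\Psi\ge\bar u$ at $t''$. Since $h(t'')>0$, we get $s(t'')>s_0$ and $E(t'')\ge0$. If $s(t')\ge s_0$, then $E(t')\le0$. Otherwise, replace $t'$ by the time at which $s=s_0$. At that time $E<0$, because $\kappa>1$ and $h>0$.

Suppose that $\chi\le0$ throughout. Near a zero of $E$ with $p\le0$, (19) gives $\dot E<0$. Near a zero with $p>0$, it gives, inside the interval,

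$$\dot E<-\frac{\bar u}m+p(s)n(s,m)\le\chi(s)+C|E|\le C|E| .$$

These inequalities prevent $E$ from becoming positive, and from reaching zero after $t'$. Thus $E(t'')<0$, a contradiction.

Now consider a lower excursion with $s\in I$ throughout. By (13), $E(t')\ge0\ge E(t'')$. For $s\in I$, Lemma 5.1 and (14) give $b(s,h^*(s))>0$, so $\chi>0$ implies $p>0$. By (19), $\dot E\ge\chi>0$ at every zero of $E$. Hence $E(t'')>0$, again a contradiction. □

**Theorem 5.1** *For the model* (12), *under Assumption* 2.3, *the arcs of the optimal control form a subsequence of*

$$\text{coast},\ \text{full},\ \text{singular},\ \text{full},\ \text{singular},\ \text{coast}.$$

*For a launch from rest, the first arc has full thrust, so there are at most five arcs.*

*Proof* Let $(t',t'')$ be a component of $\{\sigma>0\}$ with $t'>t_a$. At a zero of $\sigma$ inside the powered phase, $\dot\sigma=0$ and hence $\kappa=1$. This applies to $t'$, and to $t''$ if $t''<t_b$.

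On the component, consider

$$\tilde\sigma(t):=\sigma(t)\exp\Big(-\int_{t'}^t\frac{c\bar u}{mv}\Big).$$

By (6) and (8), its derivative has the sign of $\kappa-1$. It vanishes at both ends, and $\kappa=1$ at a point where it is maximal. There is therefore an upper excursion before that point. If $t''<t_b$, there is also a lower excursion after it.

Two such components would produce an upper, a lower and another upper excursion, in this order. By Lemma 5.2, $s$ takes a value $s_1\in I$ during the first of them. It exceeds $s_1$ immediately afterwards, since thrust is still full.

We claim that $s$ then increases until burnout. At almost every time of the powered phase, either thrust is full and $\dot s>0$, or $\kappa=1$ and $u=\Psi\le\bar u$. In the second case, $s\ge s_1$ implies $h\ge h^*(s)\ge h^*(s_1)$. Hence $\gamma<s_1/6\le s/6$, and $\dot s>0$ by (14). This proves the claim.

The second upper excursion also contains a value of $s$ in $I$. Since $I$ is an interval, $s\in I$ during the whole lower excursion. This contradicts Lemma 5.2.

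Thus at most one component of $\{\sigma>0\}$ begins after $t_a$. Propositions 2.1(a) and 2.2 give the stated structure. □

### 5.3 Sharpness

**Theorem 5.2** *For $R=\infty$, and for all sufficiently large finite $R$, there is a nonempty open set of data $(\alpha,\beta,c,g_0,m_0,m_f,\bar u)$ satisfying* (12) *and Assumption* 2.3 *for which the optimal launch from rest has five arcs of positive length.*

*Proof* Start with $c=\beta=m_0=1$, $m_f=e^{-2}$ and $\alpha=\alpha_0g_0$. The dynamics, the function $\kappa$ and the feedback in (13) extend smoothly to $g_0=1/R=0$. In this limit, $m=e^{-s}$ and $\Psi=e^{-s}a_1(s)$.

The derivative of $e^{-s}a_1$ has the sign of $A_0$, which is decreasing with $A_0(1)>0>A_0(2)$. Hence $e^{-s}a_1$ attains its maximum $\psi^*$ at a single point of $(1,2)$. For $\bar u=\psi^*$, choose $\alpha_0$ so large that the first full-thrust arc reaches $\kappa=1$ at some $s<1$. This contact is transversal by (13). The following singular arc ends at $s=2$.

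For nearby data, construct the three-arc program without imposing the bound on its singular arc. It depends continuously on the data. Let $\Psi_{\max}$ be the maximum of $\Psi$ on that arc. Choose a small $\epsilon>0$, then a small $g_0>0$, and then $R$ large or infinite, so that the following hold:

- For $|\bar u-\psi^*|\le\epsilon$, (12) and Assumption 2.3 are satisfied, and $\Psi<\bar u$ near both ends of the singular arc.
- We have $\Psi_{\max}>\bar u$ at $\bar u=\psi^*-\epsilon$, and $\Psi_{\max}<\bar u$ at $\bar u=\psi^*+\epsilon$.

Take the least $\bar u$ in this interval with $\Psi_{\max}=\bar u$, and call the resulting data $P^*$. By Corollary 4.1, the three-arc program is optimal for $P^*$. Let $t_1<t_2$ be its switching times. Along its singular arc, $\Psi$ is analytic and nonconstant, so $0<u<\bar u$ almost everywhere on $(t_1,t_2)$.

The nearby data with $\Psi_{\max}>\bar u$ form an open set having $P^*$ in its closure. We show that all such data sufficiently close to $P^*$ have two singular arcs. Otherwise, Theorem 5.1 gives a sequence $P_j\to P^*$ in this set whose optimal controls have the form full–singular–full–coast, possibly with degenerate arcs.

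The optimal value is continuous in the data, by the cutoff argument in Proposition 2.1. Weak compactness of the controls and the uniqueness in Theorem 4.1 show that the optimal trajectories converge uniformly to that of $P^*$. The limit has neither full nor zero thrust on any subinterval of $(t_1,t_2)$, and it lies off the singular surface outside $[t_1,t_2]$. Hence the endpoints of the singular arcs converge to $t_1$ and $t_2$.

By transversality, for large $j$ the singular arc begins at the first contact with the surface. It therefore follows the three-arc program of $P_j$ until a time close to $t_2$. In doing so, it passes through a point with $\Psi>\bar u$, which is not admissible. This contradiction proves the theorem. □

## 6 Example

For the Goddard example of [1, 2], we take the model (12), launch from rest, and the constants usually quoted for it, in SI units:

$$\alpha=0.01227,\quad \beta=1.45\cdot10^{-4},\quad g_0=9.81,\quad R=6.371\cdot10^6,$$

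$$c=2060,\quad m_0=214.839,\quad m_f=67.9833,\quad \bar u=9.52551 .$$

Here $\beta R>900$ and $c\bar u>9m_0g_0$. Also $c\ln(m_0/m_f)<2400<\sqrt{2g_0R}$, so all assumptions hold.

Since $v+c\ln m$ decreases, we have $m\le m_0e^{-s}$ and $s\le\ln(m_0/m_f)<1.2$. On $(0,1.2]$ we have $A_0>0$, so $e^{-s}a_1$ is increasing and is bounded by its value at $1.2$, which is less than $0.116$. Moreover, $a_2\le2$. Formula (13) gives

$$\Psi\le m_0\Big(0.116\,\beta c+\frac{2g_0}c\Big)<9.50<\bar u .$$

By Corollary 4.1 and Theorem 4.1, the program full–singular–coast used in [1, 2] is the unique global optimum for these constants. The verification requires neither numerical integration nor a Hessian.

## 7 Conclusions

Under Assumptions 2.1–2.3, the Goddard problem with bounded thrust and free final time has a single normal extremal, which is globally optimal. A trajectory obtained by switching time optimization is therefore certified as soon as it is admissible and satisfies (5) and (6).

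For the model (12) and a launch from rest, the structure need not be guessed. The induced problem with the five arcs of Theorem 5.1 contains the global optimum, provided that arcs of length zero are allowed and the thrust bound is imposed on the singular arcs. By Theorem 5.2, no shorter sequence works for all data.

The results do not cover a prescribed final time, dynamic pressure constraints, or transonic drag laws for which $D/v$ is not convex in $v$.

## References

1. Vossen, G.: Switching time optimization for bang-bang and singular controls. J. Optim. Theory Appl. **144**, 409–429 (2010)
2. Maurer, H.: Numerical solution of singular control problems using multiple shooting techniques. J. Optim. Theory Appl. **18**, 235–257 (1976)
3. Aronna, M.S., Bonnans, J.F., Dmitruk, A.V., Lotito, P.A.: Quadratic order conditions for bang-singular extremals. Numer. Algebra Control Optim. **2**, 511–546 (2012)
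4. Poggiolini, L., Stefani, G.: Strong local optimality for a bang-bang-singular extremal: general constraints. J. Optim. Theory Appl. **186**, 24–49 (2020)
5. Goddard, R.H.: A method of reaching extreme altitudes. Smithsonian Misc. Collect. **71**(2) (1919)
6. Hamel, G.: Über eine mit dem Problem der Rakete zusammenhängende Aufgabe der Variationsrechnung. Z. Angew. Math. Mech. **7**, 451–452 (1927)
7. Tsien, H.S., Evans, R.C.: Optimum thrust programming for a sounding rocket. J. Am. Rocket Soc. **21**, 99–107 (1951)
8. Garfinkel, B.: A solution of the Goddard problem. SIAM J. Control **1**, 349–368 (1963)
9. Ewing, G.M., Haseltine, W.R.: Optimal programs for an ascending missile. SIAM J. Control **2**, 66–88 (1964)
10. Munick, H.: Goddard problem with bounded thrust. AIAA J. **3**, 1283–1285 (1965)
11. Lee, E.B., Markus, L.: Foundations of Optimal Control Theory. Wiley, New York (1967)
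12. Tsiotras, P., Kelley, H.J.: Drag-law effects in the Goddard problem. Automatica **27**, 481–490 (1991)
13. Bonnans, F., Martinon, P., Trélat, E.: Singular arcs in the generalized Goddard's problem. J. Optim. Theory Appl. **139**, 439–461 (2008)
14. Dmitruk, A., Samylovskiy, I.: Classification of extremals in a simplified Goddard model on the maximal height of rocket flight. arXiv:1412.4278 (2014)
15. Bayen, T., Cots, O.: Tangency property and prior-saturation points in minimal time problems in the plane. Acta Appl. Math. **170**, 515–537 (2020)
16. Smith, H.L.: Monotone Dynamical Systems. AMS, Providence (1995)
17. Albrecht, A.R., Howlett, P.G., Pudney, P.J., Vu, X.: Energy-efficient train control: from local convexity to global optimization and uniqueness. Automatica **49**, 3072–3078 (2013)
18. Cesari, L.: Optimization—Theory and Applications. Springer, New York (1983)
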